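# How Many Solutions Does a Fairness Constraint Generate? The Smoothed Size of the $(\varepsilon,p)$-Fairness Frontier

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $(\varepsilon,p)$-fairness constraint limits the dispersion of the loads in an assignment of $m$ tasks to $n$ agents, and varying $\varepsilon$ over $[0,1]$ traces a frontier of optimal assignments. This article determines the exponential growth rate of that frontier when the processing times are chosen by an adversary and perturbed by noise of inverse-polynomial size. In this setting, the Pareto set of any fixed number of linear objectives has polynomial expected size. The fairness frontier is polynomial for two agents, but it can be exponential for three or more. For every finite $p\geqslant2$, its largest expected size is $2^{2m/3}$ for three agents, $3^{m/2}$ for four agents, and $2^{4m/5}$ for any fixed number of agents from five onward, up to subexponential factors. For $p=\infty$, it is $(n-1)^m$. The upper bounds allow arbitrary side constraints, and the lower bounds hold with high probability without any.

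## 1 Introduction

A decision maker who distributes work among agents rarely knows in advance how much efficiency to give up for fairness. Parametric models postpone that choice: the problem is solved for a range of parameter values, and one of the resulting solutions is selected.

Bhadoriya, Deka and Sundar [1] recently proposed such a family of models. It requires the load vector $\boldsymbol t$ to satisfy $(1+\varepsilon D_p)\|\boldsymbol t\|_p\leqslant\|\boldsymbol t\|_1$, where $D_p=n^{1-1/p}-1$. In experiments on the multi-agent assignment problem (MAAP), they observed that sweeping $\varepsilon$ gives more varied solutions when $p$ is larger, and they recommend raising $p$ to obtain a richer set of candidates. This suggests a basic question. *How many different assignments can a sweep of $\varepsilon$ produce, and how does that number depend on $p$?*

Worst-case answers to such questions often rely on exponentially precise data. We therefore use smoothed analysis [2], in which an arbitrary instance is perturbed by a small amount of noise.

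### 1.1 Literature Review

Two lines of work bear on the question.

The first studies the trade-off between cost and equity. The model with $p=2$, which bounds the coefficient of variation, was introduced in [3] and used in [4] to compute Pareto fronts for routing. The experiments in [5] indicate that the size of such fronts depends considerably on the equity measure. Matl, Hartl and Vidal [6] showed that measures that are not monotone in the loads can favor a solution in which no agent works less and some work more. This effect drives our lower bounds. In fair clustering, the front can be exponential in the worst case [7].

The second line bounds the smoothed number of Pareto-optimal solutions. Beier and Vöcking [8] proved a polynomial bound for two objectives. Röglin and Teng [9] extended it to any fixed number of objectives, and Moitra and O'Donnell [10] improved the exponent. Brunsch and Röglin [11] sharpened these bounds and also covered fixed zero coefficients and objectives that are polynomial in the decision variables. In all of these results, the random coefficients enter linearly, and the one objective that may be arbitrary does not depend on them.

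These hypotheses fail here, because fairness is a nonlinear function of the same random times that determine the cost. We know of no earlier smoothed bound, upper or lower, for the frontier between cost and $(\varepsilon,p)$-fairness, even for $p=2$.

### 1.2 Contributions

The article shows that the smoothed size of the frontier is $b^{m}e^{o(m)}$, with the following base $b$.

| | $n=2$ | $n=3$ | $n=4$ | $n\geqslant5$ |
|---|---|---|---|---|
| $2\leqslant p<\infty$ | $1$ (polynomial) | $2^{2/3}\approx1.587$ | $3^{1/2}\approx1.732$ | $2^{4/5}\approx1.741$ |
| $p=\infty$ | $1$ (polynomial) | $2$ | $3$ | $n-1$ |

Thus the polynomial bounds of [8–11] do not extend to fairness constraints. Noise nevertheless has a strong effect for finite $p$: of the $n^m$ assignments, at most about $1.741^m$ are expected to appear. The rates remain valid when $n$ and the finite exponent $p$ grow as $o(m/\ln m)$. For fixed $n$, a frontier as large as that of $p=\infty$ already occurs at $p=O(m/\ln m)$.

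The main tool is an energy inequality for running minima (Lemma 2), which does not require the objective to be linear in the random data.

## 2 Model Development

Let $\mathcal A=\{1,\dots,n\}$ be the agents and $\mathcal J=\{1,\dots,m\}$ the tasks, with $2\leqslant n\leqslant m$. Agent $a$ needs time $t_{a,j}>0$ for task $j$. An assignment is a map $x:\mathcal J\to\mathcal A$, and $x^{-1}(a)$ is the *bundle* of agent $a$. The loads, the cost and the vector of shares of $x$ are
$$t_a(x)=\sum_{j:\,x(j)=a}t_{a,j},\qquad C(x)=\sum_{a}t_a(x),\qquad \boldsymbol s(x)=\frac{\boldsymbol t(x)}{C(x)}.$$
Side constraints are described by a nonempty set $\mathcal S$ of assignments, fixed before the times are drawn. For $p\in[2,\infty]$, not necessarily an integer, the fairness-constrained MAAP is
$$\min\bigl\{C(x):\ x\in\mathcal S,\ (1+\varepsilon D_p)\|\boldsymbol t(x)\|_p\leqslant\|\boldsymbol t(x)\|_1\bigr\}.\tag{1}$$
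In [1], $\mathcal S$ contains all assignments.

**Definition 1** *Frontier* – The frontier $\mathcal F_p$ is the set of assignments that are optimal in (1) for some $\varepsilon\in[0,1]$.

**Proposition 1** *An assignment $x\in\mathcal S$ lies in $\mathcal F_p$ if and only if every $y\in\mathcal S$ with $C(y)<C(x)$ satisfies $\|\boldsymbol s(y)\|_p>\|\boldsymbol s(x)\|_p$.*

*Proof* The constraint in (1) reads $\|\boldsymbol s\|_p\leqslant1/(1+\varepsilon D_p)$, which gives necessity. For sufficiency, choose the $\varepsilon\in[0,1]$ at which $x$ satisfies it with equality. ∎

**Definition 2** *Smoothed size* – An instance is *$H$-smooth* if the times $t_{a,j}$ are independent, take values in $[1,H]$, and have densities bounded by $1$. The smoothed size $N_p(n,m,H)$ is the supremum of $\mathbb E|\mathcal F_p|$ over all $H$-smooth instances and all sets $\mathcal S$.

*Remark 1 (Normalization)* Necessarily $H\geqslant2$. For example, an adversary may choose nominal times in $[1,H-1]$, to which uniform noise from $[0,1]$ is added. Since the frontier is invariant under scaling, this is the model of [8–11] with density parameter $H$, together with the requirement that each time is at least one unit of noise.

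We regard $t_a(x)$ and $C(x)$ as linear forms in the times. The following fact is standard in smoothed analysis.

**Lemma 1** *Let $\ell_1,\dots,\ell_d$ be linearly independent linear forms, with integer coefficients, in independent random variables whose densities are bounded by $1$. Then $\Pr[\ell_i\in I_i\ \forall i]\leqslant\prod_i|I_i|$ for all intervals $I_1,\dots,I_d$.*

*Proof* Choose $d$ variables on which the forms have a nonzero determinant, and condition on the others. The determinant is an integer, so the conditional joint density of the forms is at most $1$. ∎

In particular, distinct assignments have distinct costs almost surely. By Proposition 1, if $\mathcal S$ is listed by increasing cost, then $\mathcal F_p$ consists of the assignments at which $\|\boldsymbol s\|_p$ reaches a new strict minimum.

Finally, define
$$\beta_n\triangleq\max_{u\in\{1,\dots,n-1\}}u^{2/(u+1)}.\tag{2}$$
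The sequence $u^{2/(u+1)}$ increases up to $u=4$ and decreases afterwards. Hence $\beta_2=1$, $\beta_3=2^{2/3}$, $\beta_4=3^{1/2}$, and $\beta_n=2^{4/5}$ for $n\geqslant5$. Throughout, $\kappa$ denotes an absolute constant whose value may change between statements.

## 3 Theoretical Properties

This section proves the upper bounds for an arbitrary $H$-smooth instance. Section 3.1 shows that the gradient of the dispersion makes few large jumps along the frontier. Section 3.2 shows that few assignments can have nearly the same cost while nearly equalizing the loads over the same groups of tasks. Section 3.3 combines the two facts for finite $p$, and Section 3.4 treats $p=\infty$.

### 3.1 Energy Bound Along the Frontier

For $2\leqslant p<\infty$, define
$$f(x)\triangleq\|\boldsymbol s(x)\|_p^p-n^{1-p},\qquad\omega(x)\triangleq\max_as_a(x)-\min_as_a(x).$$
Expand each $s_a^p$ to second order about $1/n$. The linear terms sum to zero, and the remainders are non-negative. Since $|s_a-1/n|\leqslant\omega$ and $\max_as_a-1/n\geqslant\omega/n$, we obtain
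$$n^{-p}\,\omega(x)^2\leqslant f(x)\leqslant\tfrac12p^2n\,\omega(x)^2.\tag{3}$$

Lengthening task $j$ by the same amount for every agent raises all costs equally, so it preserves their order. We therefore differentiate along $\partial_j\triangleq\sum_a\partial/\partial t_{a,j}$. With $b=x(j)$, we have $\partial_jC=1$ and $\partial_js_a=(\mathbf 1_{a=b}-s_a)/C$. It follows that
$$g_j(x)\triangleq\partial_jf(x)=\frac pC\Bigl(s_b^{p-1}-\|\boldsymbol s\|_p^p\Bigr),\tag{4}$$
$$\partial_j^2f(x)=\frac p{C^2}\Bigl[(p-1)s_b^{p-2}(1-s_b)-(p+1)\bigl(s_b^{p-1}-\|\boldsymbol s\|_p^p\bigr)\Bigr].$$
As $C\geqslant m$, these formulas give
$$|\partial_jf(x)|\leqslant p/m,\qquad\partial_j^2f(x)\leqslant2p^2/m^2.\tag{5}$$
Write $\boldsymbol g(x)=(g_1(x),\dots,g_m(x))$. The important feature of the next lemma is that its bound does not depend on the number of functions.

**Lemma 2** *Let $f_1,\dots,f_Q$ be non-negative, twice continuously differentiable functions on a compact interval $I$, with $|f_i'|\leqslant L_1$ and $f_i''\leqslant L_2$, where $L_2\geqslant0$. Let $G_0\equiv\lambda>0$ and $G_i=\min\{G_{i-1},f_i\}$. Then*
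$$\sum_{i=1}^Q\int_I(G_i'-G_{i-1}')^2\leqslant2\lambda\,(2L_1+L_2|I|).$$

*Proof* The functions $h_i=G_{i-1}-G_i$ are non-negative and Lipschitz, and $\sum_ih_i\leqslant\lambda$. Where $h_i>0$, we have $G_i=f_i$ locally. Almost everywhere on $\{h_i=0\}$, we have $h_i'=0$. Hence, almost everywhere,
$$(G_{i-1}')^2-(G_i')^2=(h_i')^2+2G_i'h_i'=(h_i')^2+2f_i'h_i'.$$
The left-hand sides sum to $-(G_Q')^2\leqslant0$. Integration by parts then gives
$$\sum_i\int_I(h_i')^2\leqslant-2\sum_i\int_If_i'h_i'=2\sum_i\Bigl(\int_If_i''h_i-\bigl[f_i'h_i\bigr]_{\partial I}\Bigr)\leqslant2\lambda\,(L_2|I|+2L_1).\qquad∎$$

**Proposition 2** *Let $x_1,x_2,\dots$ be the elements of $\mathcal F_p$ in order of increasing cost. For every $\lambda>0$,*
$$\mathbb E\sum_{i<|\mathcal F_p|:\ f(x_i)\leqslant\lambda}\|\boldsymbol g(x_{i+1})-\boldsymbol g(x_i)\|_2^2\leqslant4p^2(2H)^n\lambda.$$

*Proof* Fix a task $j$ and condition on the times of all other tasks. Write the times of task $j$ as $(z,z+v_2,\dots,z+v_n)$. The pair $(z,\boldsymbol v)$ has density at most $1$. For fixed $\boldsymbol v$, the values of $z$ that keep these times in $[1,H]$ form an interval $I$ of length at most $H$. This interval is empty unless $\boldsymbol v\in[-H,H]^{n-1}$.

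For almost every choice of $\boldsymbol v$ and of the other times, the costs are distinct, and their order does not depend on $z$. Let $f_i(z)$ be the value of $f$ at the $i$th cheapest element of $\mathcal S$, and define $G_i$ as in Lemma 2.

Suppose that, at a given $z$, the positions $l<i$ hold consecutive elements of the frontier and $f_l(z)\leqslant\lambda$. Then $G_{i-1}(z)=f_l(z)$ and $G_i(z)=f_i(z)$. Two Lipschitz functions have equal derivatives almost everywhere on the set where they agree. Thus, outside a null set of $z$, the jump of $g_j$ between these two elements equals $G_i'(z)-G_{i-1}'(z)$.

By Lemma 2 and (5), the integral over $I$ of the sum of these squared jumps is at most
$$2\lambda\Bigl(\frac{2p}m+\frac{2p^2H}{m^2}\Bigr)\leqslant\frac{8p^2H\lambda}m.$$
Integration over $\boldsymbol v$ contributes a factor $(2H)^{n-1}$. Summing over $j$ completes the proof. ∎

### 3.2 Counting Nearly Identical Assignments

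Let $\Pi$ be a partition of $\mathcal J$ into at most $n$ classes. An assignment *respects* $\Pi$ if each nonempty bundle lies within one class and each class is shared by at most $n-1$ agents. It is *$(\Pi,\delta)$-level* if, in addition, any two agents that share a class have loads differing by at most $\delta$. Set
$$\delta\triangleq\tfrac12\beta_n^{-m/2},\qquad\gamma\triangleq\tfrac12(n-1)^{-m},\qquad R\triangleq4(mH)^2n^{3m+1}.$$

**Proposition 3** *There is an integer $K\leqslant(mH)^{\kappa n}e^{\kappa\sqrt{mn\ln n}}$, depending only on $n$, $m$ and $H$, such that $\Pr[Z\geqslant K]\leqslant1/R$ for each of the following random variables $Z$:*

(a) *the number of $(\Pi,\delta)$-level assignments with cost in $W$, for a fixed partition $\Pi$ and a fixed interval $W$ of length $\delta^2$;*

(b) *for $n\geqslant3$, the number of assignments $y$ with $C(y)\in W$ and $t_b(y)\in W'$, for a fixed agent $b$ and fixed intervals $W,W'$ of lengths $\gamma$ and $2\gamma$.*

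*Proof* We show that every integer $r\geqslant1$ satisfies
$$\mathbb EZ^r\leqslant(n2^r)^{nr}.\tag{6}$$
The statement then follows from Markov's inequality with $r=\lceil\sqrt{(m\ln n)/n}\,\rceil$ and $K=\lceil(n2^r)^nR^{1/r}\rceil$.

The moment $\mathbb EZ^r$ is the sum, over sequences $y_1,\dots,y_r$, of the probability that all of them are counted by $Z$. In case (a), we sum only over assignments that respect $\Pi$. Call agent $a$ *old* at step $i$ if the form $t_a(y_i)$ lies in the span of $t_a(y_1),\dots,t_a(y_{i-1})$, and *new* otherwise. New agents have nonempty bundles.

At each step we select some forms that must fall in prescribed intervals, and we let $w_i$ be the product of the lengths of those intervals. If no agent is new, we select nothing and put $w_i=1$. Otherwise, we proceed as follows.

- In case (a), choose a class with the largest number $u$ of new agents, say $a_1,\dots,a_u$. Select $C(y_i)$ and the differences $t_{a_l}(y_i)-t_{a_1}(y_i)$ for $2\leqslant l\leqslant u$. Since $u\leqslant n-1$, (2) gives $w_i=(2\delta)^{u-1}\delta^2\leqslant u^{-m}$.
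- In case (b), if $b$ and another agent are new, select $C(y_i)$ and $t_b(y_i)$. Then $w_i=2\gamma^2\leqslant n^{-m}$, because $(n-1)^2\geqslant n$. If not, at most $n-1$ agents are new. We then select $C(y_i)$ alone, and $w_i=\gamma\leqslant(n-1)^{-m}$.

Different agents' loads involve disjoint sets of variables. Hence, modulo the span of all loads at earlier steps, the old loads at step $i$ vanish and the new ones are linearly independent. The forms selected at step $i$ are therefore independent modulo that span, and so all selected forms are linearly independent. By Lemma 1, the probability attached to the sequence is at most $w_1\cdots w_r$.

Now fix $y_1,\dots,y_{i-1}$. The *pattern* of $y_i$ records which agents are new, the bundle of each old agent and, in case (a), the class of each new agent. A subspace of dimension $d$ contains at most $2^d$ zero-one vectors, since it projects injectively onto some $d$ coordinates (an observation going back to Odlyzko [12]). There are thus at most $(2^{r-1}+n)^n\leqslant(n2^r)^n$ patterns.

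Given the pattern, each task outside the old bundles must go to a new agent, and in case (a) to a new agent of its own class. The bounds above show that at most $1/w_i$ assignments have that pattern. Therefore $\sum_{y_i}w_i\leqslant(n2^r)^n$. Summing successively over $y_r,\dots,y_1$ proves (6). ∎

### 3.3 Upper Bound for Finite $p$

**Theorem 1** *For $2\leqslant n\leqslant m$ and $2\leqslant p<\infty$,*
$$N_p(n,m,H)\leqslant\beta_n^m\,(mH)^{\kappa(n+p)}\,e^{\kappa\sqrt{mn\ln n}}.$$
*Moreover, $N_p(2,m,H)\leqslant(mH)^\kappa$ for every $p\in[2,\infty]$.*

*Proof* We first set aside the assignments that are almost perfectly fair. Let $\lambda_0=(2mHn^{m+p/2})^{-2}$. If $f(x)\leqslant\lambda_0$, then by (3) any two loads of $x$ differ by at most $n^{-m}/2$. By Lemma 1, this has probability at most $n^{-m}$ for each $x$. These assignments contribute at most $1$ to $\mathbb E|\mathcal F_p|$.

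Cover $(\lambda_0,1]$ by $\Lambda=O((m+p)\ln(mH))$ *bands* $(\lambda/2,\lambda]$, where $\lambda=1,\frac12,\frac14,\dots$. For a given band, put
$$\theta=\frac{\delta\sqrt\lambda}{p\,n^2(mH)^p}.$$

*Claim.* For every assignment $x$ there is a partition $\Pi$, with at most $n$ classes, such that every $y$ with $f(y)>\lambda/2$ and $\|\boldsymbol g(y)-\boldsymbol g(x)\|_\infty\leqslant\theta$ is $(\Pi,\delta)$-level.

To prove the claim, join tasks $j$ and $j'$ when $|g_j(x)-g_{j'}(x)|\leqslant2\theta$, and let $\Pi$ consist of the connected components. By (4), $g_j(x)$ depends on $j$ only through $x(j)$. Hence there are at most $n$ classes, and $g_j(x)$ varies by at most $2(n-1)\theta$ within a class.

If $y(j)=y(j')$, then $g_j(y)=g_{j'}(y)$, so $j$ and $j'$ are joined. Thus each bundle of $y$ lies within a class. If agents $a$ and $b$ share a class in $y$, then (4) gives
$$\frac p{C(y)}\bigl|s_a(y)^{p-1}-s_b(y)^{p-1}\bigr|\leqslant2n\theta.$$
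Both shares are at least $1/C(y)$, and $C(y)\leqslant mH$. The mean value theorem yields
$$|t_a(y)-t_b(y)|\leqslant n\theta(mH)^p=\frac{\delta\sqrt\lambda}{pn}\leqslant\delta.$$
If all $n$ agents shared one class, we would have $\omega(y)\leqslant\sqrt\lambda/(pn)$, and (3) would give $f(y)\leqslant\lambda/2$. This is excluded, so the claim holds.

Next, cover $[m,mH]$ by at most $mH/\delta^2$ disjoint *windows* of length $\delta^2$. There are at most $4mHn^{2m}$ pairs consisting of a partition and a window. By Proposition 3(a), outside an event of probability $n^{-m}$, every such pair has $Z<K$. The exceptional event contributes at most $1$ to $\mathbb E|\mathcal F_p|$, and we work outside it.

The frontier elements with $f$ in a given band and cost in a given window are consecutive. Split them into blocks of $K$ consecutive elements and a remainder of fewer than $K$. Every block contains a step with
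$$\|\boldsymbol g(x_{i+1})-\boldsymbol g(x_i)\|_2>\theta/K.$$
Otherwise the claim, applied to the first element of the block, would give $K$ assignments that are level for one partition and have costs in one window.

By Proposition 2, the expected number of such steps in a band is at most $4p^2(2H)^nK^2\lambda/\theta^2$. Adding the remainders and the blocks, we obtain
$$\mathbb E|\mathcal F_p|\leqslant2+\frac{\Lambda K}{\delta^2}\Bigl(mH+4p^4n^4(2H)^n(mH)^{2p}K^2\Bigr).\tag{7}$$
Since $\delta^{-2}=4\beta_n^m$, this proves the first bound.

For $n=2$, the norm $\|\boldsymbol s\|_p$ is a strictly increasing function of $|s_1-s_2|$, so $\mathcal F_p=\mathcal F_2$ for all $p$. At most two assignments respect a given partition. Hence (7) holds with $K=3$, $p=2$ and $\delta=\frac12$, which proves the second bound. ∎

### 3.4 Upper Bound for $p=\infty$

The maximum load has no bounded second derivative, so Lemma 2 is unavailable. In this case the counting argument suffices.

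**Theorem 2** *For $3\leqslant n\leqslant m$,*
$$N_\infty(n,m,H)\leqslant(n-1)^m\,(mH)^{\kappa n}\,e^{\kappa\sqrt{mn\ln n}}.$$

*Proof* The pair $(C,\|\boldsymbol s\|_\infty)$ lies in $[m,mH]\times[1/n,1]$. Divide this rectangle into a grid whose cells have sides at most $\gamma$ and $\gamma/(mH)$, using at most $mH/\gamma$ intervals in each direction. Within a cell, the maximum load $C\|\boldsymbol s\|_\infty$ lies in a fixed interval of length $2\gamma$.

Apply Proposition 3(b) to each cell and each agent. There are at most $4(mH)^2n^{2m+1}$ such pairs. Outside an event of probability $n^{-m}$, every cell therefore contains fewer than $nK$ assignments.

Along the frontier, the first coordinate increases and the second decreases, so at most $2mH/\gamma$ cells are visited. Thus $\mathbb E|\mathcal F_\infty|\leqslant1+4nKmH(n-1)^m$. ∎

## 4 Instances with Large Frontiers

In this section, $\mathcal S$ contains all assignments, $m\geqslant10$, and $\Theta\triangleq2m^3$. We use two kinds of tasks, with all times independent.

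- A *long* task has an owner. Its time is uniform on $[\Theta,\Theta+1]$ for the owner and uniform on $[2\Theta,2\Theta+1]$ for every other agent.
- A *short* task takes time $m+\xi_{a,j}$ for agent $a$, where $\xi_{a,j}$ is a standard normal variable conditioned on $|\xi_{a,j}|\leqslant m-1$.

Every such instance is $5m^3$-smooth. In any assignment, the short tasks take total time at most $2m^2=\Theta/m$.

### 4.1 Lower Bound for Large $p$

**Theorem 3** *Let $3\leqslant n\leqslant m$ and $p^*=5+2m\ln n/\ln m$. Consider the instance with one long task and $m-1$ short tasks. With probability at least $1-1/m$, we have $|\mathcal F_p|\geqslant(n-1)^{m-1}$ for all $p\in[p^*,\infty]$.*

*Proof* By Lemma 1 and a union bound, with probability at least $1-1/m$ any two costs differ by more than $n^{-2m}/m$. Let $\tau$ be the owner's time for the long task. Every assignment $y$ has $\|\boldsymbol t(y)\|_p\geqslant\tau$.

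Let $x$ be one of the $(n-1)^{m-1}$ assignments in which the owner receives exactly the long task. Then $\|\boldsymbol t(x)\|_p\leqslant\tau(1+m^{-p})$ and $C(x)\leqslant m^4$. If $C(y)<C(x)$, it follows that $C(x)/C(y)>1+n^{-2m}m^{-5}\geqslant1+m^{-p}$. Hence $\|\boldsymbol s(y)\|_p>\|\boldsymbol s(x)\|_p$, and Proposition 1 gives $x\in\mathcal F_p$. ∎

### 4.2 Lower Bound for Finite $p$

We first explain informally where the exponent comes from. When some agents carry long tasks, fairness improves if the other $k$ agents work longer. An imbalance $\zeta$ among those $k$ agents reduces fairness only by order $\zeta^2$. One therefore expects a frontier point in each cost window of length $\zeta^2$, provided that the window contains a split with imbalance $\zeta$. This requires $k^m\zeta^{k-1}\zeta^2\approx1$, that is, $\zeta^{-2}\approx k^{2m/(k+1)}$. The next proposition supplies the required splits.

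**Proposition 4** *Let $k\in\{2,3,4\}$, $M=kq$ and $\zeta=k^{-M/(k+1)}/M$. Suppose that the times of $k$ agents for $M$ tasks are independent normal variables with a common mean and variance $1$. Call a split of these tasks* good *if each agent receives $q$ tasks and $|t_a-t_1|\leqslant\zeta$ for all $a$. With probability tending to $1$ as $M\to\infty$, there are at least $k^{2M/(k+1)}M^{-10}$ good splits whose costs differ pairwise by more than $\zeta^2$.*

*Proof* See Appendix A. ∎

**Theorem 4** *For $3\leqslant n\leqslant m/2$, there is a $5m^3$-smooth instance such that, with probability tending to $1$ as $m\to\infty$,*
$$|\mathcal F_p|\geqslant\beta_n^{\,m-n}\,m^{-10}\qquad\text{simultaneously for all }p\in[2,\infty).$$

*Proof* Put $k=\min\{n-1,4\}$ and $d=n-k$, so that $\beta_n=k^{2/(k+1)}$. Let $M$ be the largest multiple of $k$ not exceeding $m-d$. Then $d\leqslant m-M\leqslant\min\{4d,n\}$. Take $M$ short tasks and $m-M$ long tasks. The long tasks are owned by agents $k+1,\dots,n$, each of whom owns at least one.

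Call an assignment *proper* if every long task goes to its owner. Since $\Theta-1>2m^2$, every proper assignment is cheaper than every improper one. For $a>k$, let $\tau_a\geqslant\Theta$ be the time that $a$ needs for the tasks it owns, and set
$$A=\sum_{a>k}\tau_a,\qquad B=\sum_{a>k}\tau_a^p\geqslant d\Theta^p.$$
A proper assignment $y$ has cost $A+c(y)$, where $c(y)\leqslant\Theta/10$ is the time spent on short tasks. For $0\leqslant c\leqslant\Theta/10$, define
$$\psi(c)=\ln\bigl(B+k(c/k)^p\bigr)-p\ln(A+c).$$
On this range $A+c\leqslant5d\Theta$, and therefore
$$\psi'(c)\leqslant\frac p{10d\Theta}-\frac p{5d\Theta}\leqslant-\frac1{5d\Theta}.\tag{8}$$

Let $y$ be proper, write $c=c(y)$, and let $c'$ be the total load of agents $1,\dots,k$. By convexity,
$$\|\boldsymbol t(y)\|_p^p\geqslant B+p\Theta^{p-1}(c-c')+k(c'/k)^p\geqslant B+k(c/k)^p.$$
Consequently,
$$p\ln\|\boldsymbol s(y)\|_p\geqslant\psi(c(y)).\tag{9}$$

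Now let $x$ be a proper assignment whose short tasks form a good split among agents $1,\dots,k$. Their loads lie within $2\zeta$ of their mean. By Taylor's theorem, $\|\boldsymbol t(x)\|_p^p$ exceeds $B+k(c(x)/k)^p$ by at most
$$\tfrac12p^2(\Theta/10)^{p-2}\,k\,(2\zeta)^2\leqslant32\,\Theta^{p-2}\zeta^2,$$
where we used $p^210^{2-p}\leqslant4$. Hence
$$p\ln\|\boldsymbol s(x)\|_p\leqslant\psi(c(x))+\frac{32\zeta^2}{d\Theta^2}.\tag{10}$$

Let $y$ be the cheapest assignment with $\|\boldsymbol s(y)\|_p\leqslant\|\boldsymbol s(x)\|_p$. It belongs to $\mathcal F_p$, and it is proper because $C(y)\leqslant C(x)$. From (8)–(10),
$$0\leqslant C(x)-C(y)\leqslant160\,\zeta^2/\Theta\leqslant\zeta^2.$$
Good splits whose costs differ by more than $\zeta^2$ thus give distinct elements of $\mathcal F_p$.

The short times of agents $1,\dots,k$ are independent normal variables conditioned on an event whose probability tends to $1$. The conclusion of Proposition 4 therefore holds for them. Since $m-n\leqslant M\leqslant m$, the theorem follows. ∎

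### 4.3 Growth Rates and the Choice of $p$

Theorems 1–4 together give the main result.

**Corollary 1** *Let $m\to\infty$ with $3\leqslant n=o(m/\ln m)$ and $5m^3\leqslant H\leqslant m^{O(1)}$. Then*
$$N_p(n,m,H)=\beta_n^m\,e^{o(m)}\quad\text{for }2\leqslant p=o(m/\ln m),\qquad N_\infty(n,m,H)=(n-1)^m\,e^{o(m)}.$$

Raising $p$ from one fixed value to another thus leaves the growth rate unchanged, whereas passing to $p=\infty$ increases it. Since $n-1>\beta_n$, Theorem 3 shows that, for fixed $n$, the condition $p=o(m/\ln m)$ cannot be relaxed to $p=O(m/\ln m)$.

*Remark 2 (Most of a large frontier is wasteful)* Call an assignment *wasteful* if another assignment gives every agent at most the same load and some agent a smaller one. Brunsch and Röglin [11, Theorem 1] consider a fixed number $d$ of linear objectives in $N$ binary variables, where each coefficient is either zero or drawn independently from $[-1,1]$ with density at most $\phi$. They bound the expected number of Pareto optima by $O((N\phi)^{d^3+d^2+d})$. Apply this to the loads, with $d=n$, $N=nm$ and $\phi=H$. For fixed $n$, only polynomially many assignments are expected not to be wasteful. In Theorems 3 and 4, with high probability, all but an exponentially small fraction of the frontier is therefore wasteful. This quantifies an effect of the kind described in [6].

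## 5 Conclusion

The article determines the exponential growth rate of the number of solutions generated by the $(\varepsilon,p)$-fairness models on smoothed assignment problems. The frontier is polynomial for two agents. For more agents, all fixed finite values of $p$ share one rate, which stops growing at five agents, while the linear model $p=\infty$ has the larger rate $n-1$. Exact enumeration of the frontier can therefore take exponential time even for noisy data and three agents, so a sweep of $\varepsilon$ needs a tolerance or a rule that excludes wasteful assignments.

Two questions are left open. One is the growth rate for $p$ of order $m/\ln m$, below the threshold of Theorem 3. The other is the size of the frontier for identically distributed times, as in the experiments of [1], which our lower bounds do not cover.

## Appendix A: Proof of Proposition 4

We use the second-moment method, as is customary for random partitioning since Karmarkar, Karp, Lueker and Odlyzko [13]. Let $\mathcal E$ be the set of splits that give $q$ tasks to each agent. The central multinomial coefficient is the largest one, so $|\mathcal E|\geqslant k^M/(M+1)^3$. All bundles have the same size, so we may assume that the times have mean zero. Since $u^{1/(u+1)}$ increases on $\{2,3,4\}$,
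$$u^M\zeta^{u+1}\leqslant M^{-3}\qquad\text{for }2\leqslant u\leqslant k.\tag{11}$$

**Conditioning.** Put $\sigma^2=q(1-1/k)$. For $x\in\mathcal E$, write $t_a(x)/\sigma=\mu_a+X_a(x)$, where
$$\mu_a=\frac1{k\sigma}\sum_jt_{a,j},\qquad X_a(x)=\frac1\sigma\sum_j\Bigl(\mathbf 1_{x(j)=a}-\frac1k\Bigr)t_{a,j}.$$
The variables $\mu_a$ are normal with variance $1/(k-1)$. The variables $X_a(x)$ are standard normal and independent of $\boldsymbol\mu$, and those of different agents are independent. The correlation of $X_a(x)$ and $X_a(y)$ is
$$\rho_a=\frac{|x^{-1}(a)\cap y^{-1}(a)|-q/k}{\sigma^2}.$$
The law of $\boldsymbol\mu$ does not depend on $M$. It therefore suffices to prove the proposition conditionally on $\boldsymbol\mu$, uniformly over an arbitrary bounded set. All probabilities below are conditional on $\boldsymbol\mu$, and $M$ is large.

**First moment.** Let $\varphi$ be the density at the origin of the vector $\bigl((t_a(x)-t_1(x))/\sigma\bigr)_{a=2}^k$. It depends only on $k$ and $\boldsymbol\mu$, and it is bounded away from zero. Each $x\in\mathcal E$ is good with the same probability
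$$\pi=(1+o(1))\,\varphi\,(2\zeta/\sigma)^{k-1}\geqslant\zeta^{k-1}M^{-2}.$$
The number $Y$ of good splits thus has mean
$$\nu=|\mathcal E|\,\pi\geqslant k^{2M/(k+1)}M^{-9}=\zeta^{-2}M^{-11}.\tag{12}$$

**Pairs of splits.** Call $y$ a *twin* of $x$ if $y=x$, or if $k=2$ and $y$ exchanges the two bundles of $x$. Suppose that $y$ is not a twin of $x$, and let $u\geqslant2$ be the number of agents whose bundles differ in $x$ and $y$. For given $x$ and $u$, there are at most $16u^M$ such splits $y$.

Each of these $u$ agents has $\rho_a\leqslant1-\sigma^{-2}$. It also has $\rho_a\geqslant-\frac12$ if $k\geqslant3$, and $\rho_a\geqslant-1+\sigma^{-2}$ if $k=2$. Hence $\sigma^2(1-\rho_a^2)\geqslant1$. Conditionally on $\boldsymbol t(x)$, the $u$ changed loads of $y$ are therefore independent with densities at most $1$, and Lemma 1 applies to them.

**Second moment.** Fix $x$, and divide $\sum_y\Pr[y\text{ good}\mid x\text{ good}]$ into four parts.

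1. The twins contribute at most $2$.
2. If $2\leqslant u<k$, every changed load must lie within $2\zeta$ of an unchanged one. By (11) and (12), the contribution for each $u$ is at most $16u^M(4\zeta)^u=O(\zeta^{-1})=o(\nu)$.
3. Consider the non-twins with $u=k$ and $\max_a|\rho_a|>q^{-1/4}$. Each contributes at most $(2\zeta)^{k-1}\leqslant8M^2\pi$. For uniformly random $y\in\mathcal E$, the overlap $|x^{-1}(a)\cap y^{-1}(a)|$ is hypergeometric with mean $q/k$. By Hoeffding's inequality [14], it deviates from its mean by at least $h$ with probability at most $2e^{-2h^2/q}$. These splits thus form a fraction at most $8e^{-\sqrt q/2}$ of $\mathcal E$, and they contribute $o(\nu)$.
4. For the remaining splits, all correlations are at most $q^{-1/4}$ in absolute value. A nondegenerate normal density is continuous in its argument, mean and covariance. The joint density of the two normalized difference vectors is therefore $(1+o(1))\varphi^2$ on $[-\zeta/\sigma,\zeta/\sigma]^{2k-2}$, uniformly in $y$. Each such split contributes $(1+o(1))\pi$.

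It follows that $\mathbb EY^2\leqslant(1+o(1))\nu^2$. By Chebyshev's inequality, $Y\geqslant3\nu/4$ with probability $1-o(1)$.

**Separating the costs.** Suppose that a non-twin $y$ is good and $|C(y)-C(x)|\leqslant\zeta^2$. Then the $u-1$ differences between one of its changed loads and the others lie in $[-2\zeta,2\zeta]$. Moreover, the sum of the changed loads lies in an interval of length $2\zeta^2$ determined by $\boldsymbol t(x)$. By Lemma 1 and (11), given that $x$ is good, such a $y$ exists with probability at most
$$\sum_{u=2}^k16u^M(4\zeta)^{u-1}\,2\zeta^2=O(M^{-3}).$$
By Markov's inequality, with probability $1-o(1)$ at most $\nu/4$ good splits $x$ admit such a $y$. Delete them, and then delete one member of each remaining pair of distinct twins. At least $\nu/4\geqslant k^{2M/(k+1)}M^{-10}$ good splits remain, and their costs differ pairwise by more than $\zeta^2$. ∎
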